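# Efficient solutions without lower semicontinuity for scalar variational problems in the pointwise order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a vector of densities $W(x,\nabla u)+g(x,u)$ in the pointwise order, over scalar Sobolev functions with given boundary values. The objective space is a space of measures with its weak-∗ topology. The integrand $W$ is coercive, has $p$-growth and need not be convex, while $g$ is convex in $u$. We prove that if the wells of $W$ are convex, then a residual part of the efficient infimum is attained. For a single density $W(\nabla u)$, efficient solutions exist for all data if and only if the set of minimum points of $W$ is convex. For such densities we also find a necessary and sufficient condition for the weighted sums to be solvable, for all data, with a generic continuous weight. The two conditions coincide when $W$ is differentiable. Examples show that the results extend neither to systems nor to generic Lipschitz weights.

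**Key words.** Vector optimization, efficient solutions, generalized solutions, weighted sums, nonconvex variational problems, Baire category.

## 1. Introduction

This paper asks how much lower semicontinuity is needed to solve a vector optimization problem. Kogut, Manzo and Nechay [15] consider mappings $f$ into a dual Banach space, ordered by a cone $\Lambda$ and endowed with the weak-∗ topology $\tau$. They call a point efficient if its value is minimal in the $\tau$-closure of the image. Their existence theory rests on a weakened lower semicontinuity of $f$, and their solvability result for weighted sums rests on the lower semicontinuity of such a sum. When these properties fail, they turn to generalized solutions, that is, to weak limits of minimizing sequences.

We show that neither property is needed for a basic class of problems. Let
$$f(u)=W(\cdot,\nabla u)+g(\cdot,u),\qquad u\in u_0+W^{1,p}_0(\Omega), \tag{1.1}$$
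where $u$ is scalar, $W$ and $g$ take values in $\mathbb R^m$, and values of $f$ are compared at almost every point of $\Omega$. We assume that $W$ is coercive, that $W$ and $g$ have $p$-growth, and that $g$ is convex in $u$. Already for one nonconvex density $W(\nabla u)$, the mapping $f$ is not semicontinuous in the sense of [15], and no nonzero weighted sum is weakly lower semicontinuous.

Our first result, Theorem 1, says that only the wells of $W$ can obstruct existence. If the wells are convex, the attained values form a residual subset of the efficient infimum. For $m=1$ the only well is the set of minimum points of $W(x,\cdot)$. Thus every density with a single minimum point has efficient solutions, however nonconvex it is elsewhere.

Our second result, Theorem 2, concerns the weighted sums
$$\int_\Omega \lambda(x)\cdot\big(W(x,\nabla u)+g(x,u)\big)\,dx\to\inf . \tag{1.2}$$
For a generic continuous positive weight, minimizing sequences can oscillate only at certain *pinning points* of the convexified integrand. In particular, if $m=1$ and $W(x,\cdot)$ is differentiable with a single minimum point, then (1.2) generically has a unique solution, and every minimizing sequence converges to it in norm. Theorem 3 shows that our existence conditions are also necessary when $m=1$ and $W$ does not depend on $x$.

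For a fixed weight the situation is very different. Cellina [6] and Friesecke [11] characterized attainment for affine boundary data, and their condition can fail for a polynomial with one minimum point (see Example 1). Existence theorems for general data typically require the convex envelope to be affine on the components of the set where it differs from $W$; see [8, 17]. Generic existence is known when one may add an arbitrary linear functional [20] or perturb the integrand within a large class; see [12] and also [3]. A weight only multiplies the integrand, so the abstract principles give convergence of the values $f(u_k)$, but not of the functions $u_k$. For finitely many criteria, convergence of the values for almost every weight is proved in [14]. Convex multiobjective variational problems are studied in [21]. To our knowledge, Theorems 1–3 are new.

Several tools are borrowed. Points of weak-to-strong continuity are used as in the Baire category method for differential inclusions [8, 13], and a dual form of that method, with generic functionals, is due to Bressan [4]. We also use the arguments of Fort [10] and of Arrow, Barankin and Blackwell [1]. The new step deals with oscillations along a level set of $W$, which the objective does not register. We tilt such an oscillation by a small angle $\delta$. The objective then changes by an amount of order $\delta$, and the Euler equation shows that a competitor can follow this change only by oscillating with an amplitude independent of $\delta$.

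## 2. Notation and Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $1<p<\infty$ and $p'=p/(p-1)$. We give $X=W^{1,p}(\Omega)$ its weak topology $\sigma$, and write $\|w\|=\|\nabla w\|_{L^p}$ for $w\in W^{1,p}_0(\Omega)$. The space $\mathbb R^m$ is ordered componentwise. We put $|y|=\sum_i|y_i|$ for $y\in\mathbb R^m$ and $\mathbf 1=(1,\dots,1)$, and $y\gg0$ means that all components are positive.

Let $V=C(\overline\Omega;\mathbb R^m)$, and let $Y=V^*$ be the space of $\mathbb R^m$-valued measures with its weak-∗ topology $\tau$. We regard $L^1=L^1(\Omega;\mathbb R^m)$ as a subspace of $Y$. Let $K\subset V$ be the cone of nonnegative functions, and let $\Lambda=K^*$ order $Y$. The quasi-interior $K^\sharp$ of $K$ is the open set of weights with $\lambda(x)\gg0$ on $\overline\Omega$. The norms are chosen so that $\|\eta\|=\langle\eta,\mathbf 1\rangle$ for $\eta\in\Lambda$.

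**Definition 1** (see [15]). Let $X_\partial\subset X$ and $f:X_\partial\to Y$. The *efficient infimum* $\operatorname{Inf}^{\Lambda,\tau}f$ is the set of minimal elements of $\operatorname{cl}_\tau f(X_\partial)$. A point $u\in X_\partial$ is an *efficient solution* if $f(u)\in\operatorname{Inf}^{\Lambda,\tau}f$. It is a *generalized solution with value* $\eta\in\operatorname{Inf}^{\Lambda,\tau}f$ if there are $u_k\in X_\partial$ with $u_k\rightharpoonup u$ and $f(u_k)\xrightarrow{\tau}\eta$.

We use four standard facts.

**(F1)** (See [7, 9, 16].) Let $L$ be a Carathéodory integrand with $c|\xi|^p-a(x)\le L(x,\xi)\le C|\xi|^p+a(x)$, where $c>0$ and $a$ is integrable. Its convex envelope $L^{**}$ in $\xi$ is a Carathéodory integrand. For each $u\in X$ there are $u_k\in u+W_0^{1,p}$ with $u_k\rightharpoonup u$ and $\int L(x,\nabla u_k)\to\int L^{**}(x,\nabla u)$.

**(F2)** (See [2].) If $u_k\rightharpoonup u$, a subsequence of $\nabla u_k$ generates a Young measure $(\nu_x)$ with barycentres $\nabla u(x)$. Along it, $\liminf\int\Psi(x,\nabla u_k)\,dx\ge\iint\Psi\,d\nu_x\,dx$ for every Carathéodory $\Psi\ge0$. The subsequence converges in measure on every measurable set where $\nu_x$ is a Dirac mass.

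**(F3)** (See [5, Chapter III].) If a subset of $\Omega\times\mathbb R^N$ is measurable for the product of the Lebesgue and Borel $\sigma$-algebras, then its projection to $\Omega$ is measurable, and the set has a measurable selection over this projection.

**(F4)** (See [19].) The subgradients of a finite integral functional on $L^p$ with a convex Carathéodory integrand are the $L^{p'}$ selections of the pointwise subdifferentials.

Given $q\in L^{p'}(\Omega;\mathbb R^n)$ and $h\in L^{p'}(\Omega)$, we associate with a bounded function $\theta$ the functional
$$L_\theta(w)=\int_\Omega\theta\,(q\cdot\nabla w+hw)\,dx,\qquad w\in W^{1,p}_0(\Omega). \tag{2.1}$$
The next lemma says that when $\theta$ oscillates in fine layers, only the component of $q$ normal to the layers contributes to the norm of $L_\theta$.

**Lemma 1.** *Let $e\in L^\infty(\Omega;\mathbb R^n)$ and $t\in L^\infty(\Omega)$ vanish outside a measurable set $E$. Assume that $e\ne0$ on $E$ and $|t|\le T$. Then there are Lipschitz functions $\varphi_k$ with compact support in $\Omega$, functions $\theta_k\in C(\overline\Omega)$ and measurable $s_k:\Omega\to\{-1,1\}$ such that:*

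*(a) $\varphi_k\to0$ uniformly, $\nabla\varphi_k$ is bounded in $L^\infty$, $|\theta_k|\le T$, and $s_k\to0$ weakly-∗ in $L^\infty$;*

*(b) $\nabla\varphi_k-s_ke\to0$ and $\theta_k-s_kt\to0$ in measure;*

*(c) $\limsup_k\|L_{\theta_k}\|\le\big\|\,t\,(q\cdot e)/|e|\,\big\|_{L^{p'}(E)}$.*

*Proof.* Consider the open dyadic cubes of side $2^{-N}$ contained in $\Omega$. Let $e^N,t^N,q^N$ equal the averages of $e,t,q$ on each cube, and zero elsewhere. On cubes where $e^N=0$, replace it by a vector of length $1/N$. Let $\chi$ be smooth, with $0\le\chi\le1$, compactly supported in the union of the cubes, and equal to $1$ on this union except for a set of measure at most $1/N$. On the cubes put
$$s=\operatorname{sgn}\cos(k\,e^N\!\cdot x),\qquad \varphi=k^{-1}\chi\arcsin\sin(k\,e^N\!\cdot x),\qquad \theta=\chi\,s\,t^N .$$
Elsewhere put $s=1$ and $\varphi=\theta=0$. For fixed $N$ we have $\nabla\varphi=\chi se^N+O(1/k)$, and $s\to0$ weakly-∗ on the cubes as $k\to\infty$.

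Write $q^N=q^\parallel+q^\perp$, with components parallel and orthogonal to $e^N$. On each cube $s$ is constant in the direction $q^\perp$. Integration by parts gives
$$L_\theta(w)=\int\theta\,(q-q^N+q^\parallel)\cdot\nabla w\,dx+\int s\,t^N(\chi h-q^\perp\!\cdot\nabla\chi)\,w\,dx .$$
The coefficient of $w$ in the last integral tends to zero weakly in $L^{p'}$. By Rellich's theorem, this integral tends to zero uniformly for $\|w\|\le1$. Hence
$$\limsup_{k\to\infty}\|L_\theta\|\le T\|q-q^N\|_{L^{p'}}+\|t^Nq^\parallel\|_{L^{p'}} .$$
As $N\to\infty$, we have $e^N\to e$ and $t^N\to t$ a.e., and $q^N\to q$ in $L^{p'}$. So the right-hand side tends to the bound in (c). Mollification changes $\theta$ arbitrarily little in measure, and $L_\theta$ arbitrarily little in norm. A diagonal choice completes the proof. ∎

## 3. The vector optimization problem and its efficient solutions

Fix $u_0\in X$ and put $X_\partial=u_0+W^{1,p}_0(\Omega)$. From now on we make the following assumption.

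**(A)** The mappings $W:\Omega\times\mathbb R^n\to\mathbb R^m_+$ and $g:\Omega\times\mathbb R\to\mathbb R^m$ are Carathéodory, and each $g_i(x,\cdot)$ is convex. For some $c,C>0$ and some integrable $a\ge0$,
$$c|\xi|^p-a(x)\le|W(x,\xi)|\le C|\xi|^p+a(x),\qquad |g(x,s)|\le C|s|^p+a(x).$$

We study the problem of realizing $\operatorname{Inf}^{\Lambda,\tau}f$, where $f:X_\partial\to Y$ is given by (1.1). Note that $u_k\rightharpoonup u$ implies $g(\cdot,u_k)\to g(\cdot,u)$ in $L^1$.

To describe the closure of the image, put
$$\Gamma(x)=\operatorname{conv}\{(\xi,y)\in\mathbb R^n\times\mathbb R^m:\ y\ge W(x,\xi)\}.$$
This set is closed. Indeed, take a convergent sequence of combinations $\sum_{i=0}^{n+m}t_i(\xi_i,y_i)$. The numbers $t_i|\xi_i|^p$ are bounded, so $t_i\xi_i\to0$ whenever $t_i\to0$. The remaining terms converge along a subsequence, and discarding the terms with $t_i\to0$ only decreases the second component.

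For $\ell\gg0$ let
$$H(x,\ell,\xi)=\min\{\ell\cdot y:(\xi,y)\in\Gamma(x)\}=(\ell\cdot W)^{**}(x,\xi).$$
By separation, $(\xi,y)\in\Gamma(x)$ if and only if $\ell\cdot y\ge H(x,\ell,\xi)$ for all rational $\ell\gg0$. In particular, the graph of $\Gamma$ is measurable in the sense of (F3).

For $\lambda\in K^\sharp$ define
$$f_\lambda(u)=\langle f(u),\lambda\rangle,\qquad F_\lambda(u)=\int_\Omega\big(H(x,\lambda,\nabla u)+\lambda\cdot g(x,u)\big)dx .$$
The functional $F_\lambda$ is convex and continuous, and (F1) gives
$$\inf_{X_\partial}f_\lambda=\inf_{X_\partial}F_\lambda. \tag{3.1}$$

**Definition 2.** The *relaxed graph* of $f$ is
$$\mathcal G=\{(u,\eta)\in X_\partial\times Y:\ \langle\eta,\lambda\rangle\ge F_\lambda(u)\ \text{ for all }\lambda\in K^\sharp\}.$$
Its projection to $Y$ is denoted by $S$.

The set $\mathcal G$ is convex and $\sigma\times\tau$-closed, and it contains the graph of $f$. Let $\eta=\eta^a+\eta^s$ be the Lebesgue decomposition. Testing with $\lambda=\psi\ell$, where $\psi$ is a positive continuous function, shows that $(u,\eta)\in\mathcal G$ exactly when
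$$\eta^s\in\Lambda\quad\text{and}\quad\big(\nabla u(x),\,\eta^a(x)-g(x,u(x))\big)\in\Gamma(x)\ \text{ a.e.} \tag{3.2}$$

For such a pair, $\eta-g(\cdot,u)$ belongs to $\Lambda$ and has norm at least $c\|\nabla u\|_{L^p}^p-\|a\|_{L^1}$. Convexity and (A) also give $g_i(x,s)\ge-a(x)-a_1(x)|s|$ with $a_1\in L^{p'}$. Consequently
$$\langle\eta,\lambda\rangle\ge c_\lambda\big(\|\eta\|+\|u-u_0\|^p\big)-C_\lambda\quad\text{on }\mathcal G, \tag{3.3}$$
where $c_\lambda>0$ and the constants are locally uniform in $\lambda\in K^\sharp$. The sets $\{(u,\eta)\in\mathcal G:\langle\eta,\lambda\rangle\le M\}$ are therefore compact and metrizable. It follows that $S$ is $\tau$-closed, and that $(S,\tau)$ is locally compact, separable and metrizable.

**Remark 1.** Let $m=1$, let $W=W(\xi)$, and suppose $W(A)>W^{**}(A)$. Take $u\in X_\partial$ with $\nabla u=A$ on some ball. By (F1) and (3.2), there are $u_k\rightharpoonup u$ with $f(u_k)\xrightarrow{\tau}W^{**}(\nabla u)+g(\cdot,u)$. This limit lies below $f(u)$ and differs from it. So $f$ is not $(\Lambda,\sigma\times\tau)$-lower semicontinuous in the sense of [15]. Since the ball can be placed anywhere, no weighted sum with $\lambda\in K\setminus\{0\}$ is weakly lower semicontinuous.

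**Proposition 1.** *We have $S=\operatorname{cl}_\tau f(X_\partial)+\Lambda$, so that $\operatorname{Inf}^{\Lambda,\tau}f$ is the set of minimal elements of $S$. This set is contained in $L^1$ and is completely metrizable in the topology $\tau$. Every element of $S$ lies above one of its points.*

*Proof.* The set $S_0=\operatorname{cl}_\tau f(X_\partial)+\Lambda$ is contained in $S$, and it is closed by (3.3). We prove that it is convex by the classical zigzag construction. Let $u_1,u_2\in X_\partial$ and $\psi=u_2-u_1$. Let $\chi$ be the indicator function of $[0,\frac12)+\mathbb Z$, and put
$$w_k=u_1+\int_0^{\psi}\chi(ks)\,ds\in X_\partial . \tag{3.4}$$
Then $w_k\rightharpoonup\frac12(u_1+u_2)$, and
$$W(x,\nabla w_k)=W(x,\nabla u_1)+\chi(k\psi)\big(W(x,\nabla u_2)-W(x,\nabla u_1)\big).$$
The gradient of $\psi$ vanishes a.e. on the preimage of every null set. Hence $\psi$ maps Lebesgue measure on $\{\nabla\psi\ne0\}$ to an absolutely continuous measure, and $\chi(k\psi)\to\frac12$ weakly-∗ on that set. Since $g$ is convex, $f(w_k)$ converges to a limit below $\frac12(f(u_1)+f(u_2))$. Thus the closed set $S_0$ is convex.

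Suppose that $\eta\in S\setminus S_0$. Some $\mu\in V$ satisfies $\langle\eta,\mu\rangle<\inf_{S_0}\langle\cdot,\mu\rangle$, and necessarily $\mu\in K$. By (3.3), the inequality persists for $\lambda=\mu+\varepsilon\mathbf 1$ with small $\varepsilon>0$. Then $\inf F_\lambda\le\langle\eta,\lambda\rangle<\inf f_\lambda$, contrary to (3.1).

Minimal elements have no singular part, by (3.2). A minimal element below $\gamma\in S$ is obtained by minimizing $\langle\cdot,\mathbf 1\rangle$ over $S\cap(\gamma-\Lambda)$. Finally, the non-minimal elements form the union over $j\in\mathbb N$ of the closed sets
$$\{\eta\in S:\ \text{some }\gamma\in S\text{ satisfies }\gamma\le\eta,\ \langle\eta-\gamma,\mathbf 1\rangle\ge1/j\}.$$
So the minimal elements form a $G_\delta$ subset of $S$. ∎

For $\lambda\in K^\sharp$, let $\Sigma(\lambda)$ be the set of pairs that minimize $\langle\eta,\lambda\rangle$ over $\mathcal G$. It is non-empty, and the values $\eta$ occurring in it belong to $\operatorname{Inf}^{\Lambda,\tau}f$.

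**Lemma 2.** *Let $(u,\eta)\in\Sigma(\lambda)$ and $z=\eta-g(\cdot,u)$. Then $u$ minimizes $F_\lambda$, and $\lambda\cdot z=H(x,\lambda,\nabla u)$ a.e. Moreover, there are $q,h\in L^{p'}$ such that $q\in\partial_\xi H(x,\lambda,\nabla u)$ and $h\in\partial_s(\lambda\cdot g)(x,u)$ a.e., and*
$$\int_\Omega(q\cdot\nabla w+hw)\,dx=0\qquad\forall\,w\in W_0^{1,p}(\Omega). \tag{3.5}$$

*Proof.* We have $F_\lambda(u)\le\langle\eta,\lambda\rangle\le\inf f_\lambda$. Together with (3.1) and (3.2), this gives the first two assertions. Now regard $F_\lambda$ as a continuous convex functional of the pair $(u,\nabla u)\in L^p(\Omega;\mathbb R^{1+n})$. By the Hahn–Banach theorem, it has a subgradient that annihilates all pairs $(w,\nabla w)$. It remains to apply (F4). ∎

The next lemma is a form of Fort's theorem [10]. Distances in $X_\partial\times L^1$ are measured by $\|u-v\|+\|\eta-\gamma\|$.

**Lemma 3.** *Let $Z$ be completely metrizable, and let $\Phi(b)$, $b\in Z$, be non-empty subsets of $X_\partial\times L^1$. Assume that whenever $b_k\to b$, every sequence $P_k\in\Phi(b_k)$ has a subsequence that $\sigma\times\tau$-converges to a point of $\Phi(b)$. Then every $b$ in a residual subset of $Z$ satisfies*
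$$\lim_{b'\to b}\operatorname{dist}(P,\Phi(b'))=0\qquad\forall\,P\in\Phi(b). \tag{3.6}$$

*Proof.* For fixed $P$, the function $b\mapsto\operatorname{dist}(P,\Phi(b))$ is lower semicontinuous, because both norms are. It is therefore continuous at the points of a residual set. Intersect these sets over a countable dense family of points $P\in X_\partial\times L^1$. The distance is $1$-Lipschitz in $P$, so (3.6) follows. ∎

We call the points satisfying (3.6) *regular*.

**Lemma 4.** *Let $u_k\rightharpoonup u$ and $f(u_k)\to\eta$ in $L^1$, and put $z=\eta-g(\cdot,u)$. Then any Young measure $\nu_x$ generated by a subsequence of $\nabla u_k$ is carried, for a.e. $x$, by the compact set $\{\xi:W(x,\xi)=z(x)\}$. In particular, $\nabla u(x)$ lies in the convex hull of this set.*

*Proof.* Apply (F2) with $\Psi(x,\xi)=|W(x,\xi)-z(x)|$. ∎

**Definition 3.** A *well* of $W(x,\cdot)$ is a set $\{\xi:W(x,\xi)=z\}$, where $z$ minimizes $y\mapsto\ell\cdot y$ over $W(x,\mathbb R^n)$ for some $\ell\in\mathbb R^m_+\setminus\{0\}$. The well is *proper* if one can take $\ell\gg0$.

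For $m=1$ the only well is $\operatorname{Argmin}W(x,\cdot)$. We can now state the main existence result.

**Theorem 1.** *Assume (A), and let all wells of $W(x,\cdot)$ be convex for a.e. $x$. Then there is a residual subset $\mathcal R$ of $(\operatorname{Inf}^{\Lambda,\tau}f,\tau)$ such that every generalized solution $u$ with value $\eta\in\mathcal R$ satisfies $f(u)=\eta$. In particular, efficient solutions exist, and their values are dense in the efficient infimum.*

*Proof.* Apply Lemma 3 with $Z=\operatorname{Inf}^{\Lambda,\tau}f$ and $\Phi(\eta)=\mathcal G\cap(X_\partial\times\{\eta\})$. Let $\mathcal R$ be the set of regular points. By (3.3), each point of $Z$ is the value of some generalized solution.

Fix $\eta\in\mathcal R$ and a generalized solution $u$ with this value. Put $z=\eta-g(\cdot,u)$ and
$$E=\{x:\ W(x,\nabla u(x))\not\le z(x)\}.$$
If $|E|=0$, then $f(u)\le\eta$, and so $f(u)=\eta$. We assume that $|E|>0$ and reach a contradiction in five steps.

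**Step 1.** *For every $\omega>0$ there is an open neighbourhood $U$ of $\eta$ in $S$ such that each $\gamma\in U$ admits a pair $(\tilde u,\tilde\eta)\in\mathcal G$ with*
$$\tilde\eta\in L^1,\qquad\tilde\eta\le\gamma,\qquad\|\tilde u-u\|+\|\tilde\eta-\eta\|<\omega. \tag{3.7}$$

Let $\gamma_k\xrightarrow{\tau}\eta$ in $S$, and choose minimal elements $\eta_k\le\gamma_k$. They are bounded by (3.3), and their cluster points lie below $\eta$. Hence $\eta_k\xrightarrow{\tau}\eta$. Regularity gives $\operatorname{dist}((u,\eta),\Phi(\eta_k))\to0$, which proves the claim.

In addition, $\|\gamma_k-\eta_k\|=\langle\gamma_k-\eta_k,\mathbf 1\rangle\to0$, so $\gamma_k\to\eta$ in norm. We apply this to the sequence $f(u_k)$ of Definition 1. Lemma 4 yields
$$\nabla u(x)\in\operatorname{conv}\{\xi:W(x,\xi)=z(x)\}\quad\text{a.e.} \tag{3.8}$$

**Step 2.** Call a point $(A,y)\in\Gamma(x)$ *$j$-flexible* if there are $d,\zeta\in\mathbb R^n$ and $b\in\mathbb R^m$ with $1/j\le|d|\le1$, $|\zeta|\le j$ and
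$$(A\pm2d,\,y\pm2b),\quad(A+\zeta,\,y-j^{-1}\mathbf 1),\quad(A-\zeta,\,y+j\mathbf 1)\ \in\ \Gamma(x). \tag{3.9}$$
*We claim that for a.e. $x\in E$ there is $j$ such that all points of $\Gamma(x)$ within distance $1/j$ of $(\nabla u(x),z(x))$ are $j$-flexible.*

For a.e. $x\in E$, the set $\{\xi:W(x,\xi)=z(x)\}$ is not convex, by (3.8). So it is not a well. By separation, there is $(A_1,y_1)\in\Gamma(x)$ with $z(x)-y_1\gg0$. Take $\zeta=A_1-A$. For large $j$, the last two inclusions in (3.9) hold throughout the stated neighbourhood, since $W(x,\cdot)$ is locally bounded.

For the first inclusion, write $P=(A,y)$ as a convex combination $\sum_{i=0}^{n+m}t_iQ_i$, where $Q_i=(\xi_i,y_i)$ and $y_i\ge W(x,\xi_i)$. Both points $P\pm t_i(Q_i-P)$ belong to $\Gamma(x)$. It suffices to bound $\max_it_i|\xi_i-A|$ away from zero for $P$ near $(\nabla u(x),z(x))$.

Suppose that this maximum tends to zero along a sequence $P\to(\nabla u(x),z(x))$. We may assume that each $t_i$ converges. Whenever its limit is positive, $\xi_i\to\nabla u(x)$. Since $W\ge0$, we obtain $z(x)\ge W(x,\nabla u(x))$, which is impossible for $x\in E$. The claim follows.

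We fix $j$ for which the claim holds on a set of outer measure $\alpha>0$. The numbers $j$ and $\alpha$ do not depend on $\omega$.

**Step 3.** *We pass to a nearby solution of a relaxed weighted sum*, following the idea of [1]. Let $(\mu_i)$ be dense in $\{\mu\in K:\|\mu\|\le1\}$. For $r>0$ let $\eta_r$ minimize
$$\gamma\mapsto r\langle\gamma,\mathbf 1\rangle+\sum_i2^{-i}\big(\langle\gamma-\eta,\mu_i\rangle^+\big)^2$$
over $S$. Comparison with $\gamma=\eta$ shows that $\eta_r$ is bounded, and that its cluster points as $r\to0$ lie below $\eta$. Thus $\eta_r\xrightarrow{\tau}\eta$. Differentiating along segments of the convex set $S$, we see that $\eta_r$ minimizes $\langle\cdot,\lambda\rangle$ over $S$ for
$$\lambda=r\mathbf 1+\sum_i2^{1-i}\langle\eta_r-\eta,\mu_i\rangle^+\mu_i\in K^\sharp .$$

Given $\omega$, fix $r$ with $\eta':=\eta_r\in U$. As $\eta'$ is minimal, (3.7) provides $u'$ such that
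$$(u',\eta')\in\Sigma(\lambda),\qquad\|u'-u\|+\|\eta'-\eta\|<\omega .$$
Put $z'=\eta'-g(\cdot,u')$. Let $E'$ be the set of $x$ for which $(\nabla u'(x),z'(x))$ is $j$-flexible. By (F3), $E'$ is measurable, and $d,\zeta,b$ can be chosen measurably on it. Note that $|b|\le|z'|$, because $z'\pm2b\ge0$. As $\omega\to0$, the pair $(\nabla u',z')$ tends to $(\nabla u,z)$ in measure. Therefore
$$|E'|\ge\alpha/2\quad\text{for all small }\omega. \tag{3.10}$$

**Step 4.** *We construct a tilted laminate.* Let $q,h$ be given by Lemma 2 for $(u',\eta')$. Then, for a.e. $x$,
$$\lambda\cdot(y-z')\ge q\cdot(\xi-\nabla u')\qquad\forall\,(\xi,y)\in\Gamma(x). \tag{3.11}$$
Inserting the points (3.9), we find that on $E'$
$$\lambda\cdot b=q\cdot d,\qquad |\lambda|/j\le\kappa\le j|\lambda|,\quad\text{where }\kappa:=-q\cdot\zeta .$$
After changing the sign of $(d,b)$ where necessary, we have $q\cdot d\le0$.

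Let $\delta>0$ be so small that $\delta/\kappa\le1/(2j^2)$ on $E'$. Put
$$E_0=E'\cap\{q\cdot d=0\},\qquad E_1=E'\cap\{q\cdot d\le-\delta\}.$$
On $E_0$ define
$$e=d+\frac\delta\kappa\zeta,\qquad t=1,\qquad z^+=z'+b-\frac{\delta}{\kappa j}\mathbf 1,\qquad z^-=z'-b+\frac{\delta j}{\kappa}\mathbf 1 .$$
On $E_1$ define
$$e=d,\qquad t=\frac{\delta}{|q\cdot d|},\qquad z^\pm=z'\pm b .$$
Elsewhere let $e=0$, $t=0$ and $z^\pm=z'$.

By (3.9) and convexity, $(\nabla u'\pm e,z^\pm)\in\Gamma(x)$. On $E_0\cup E_1$ we have $0<t\le1$ and
$$|e|\ge\frac1{2j},\qquad t\,q\cdot e=-\delta,\qquad\frac{1+t}2\,\lambda\cdot(z^+-z')+\frac{1-t}2\,\lambda\cdot(z^--z')\le-\frac\delta{j^2}. \tag{3.12}$$
Indeed, the last expression equals $-\delta|\lambda|/(\kappa j)$ on $E_0$ and $-\delta$ on $E_1$.

Take $\varphi_k,\theta_k,s_k$ from Lemma 1 with $T=1$. Write $z^{s_k}$ for $z^+$ or $z^-$, according to the sign of $s_k$. Put $\rho_k=\nabla\varphi_k-s_ke$ and $\beta_k=|\rho_k|/M$, where $M>0$ bounds all $|\rho_k|$. Define
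$$z_k=(1-\beta_k)z^{s_k}+\beta_kW\big(x,\nabla u'+s_ke+\rho_k/\beta_k\big),$$
with the last term omitted where $\beta_k=0$. Then $(\nabla u'+\nabla\varphi_k,z_k)\in\Gamma(x)$, and $z_k-z^{s_k}\to0$ in $L^1$ by dominated convergence. Hence
$$\gamma_k:=z_k+g(\cdot,u'+\varphi_k)\in S,\qquad\gamma_k\xrightarrow{\tau}\eta'+\tfrac12(z^++z^-)-z' .$$
The limit differs from $\eta'$ by $O(\delta)$ in the uniform norm. So $\gamma_k\in U$ when $\delta$ is small and $k$ is large.

**Step 5.** *The laminate forces an oscillation.* By (3.7) there are $(v_k,\eta_k)\in\mathcal G$ with $\eta_k\le\gamma_k$ such that $w_k=v_k-u'$ satisfies $\|w_k\|<2\omega$. By (3.11) and the choice of $h$,
$$q\cdot\nabla w_k+hw_k\le\lambda\cdot(\eta_k-\eta')\le\lambda\cdot(\gamma_k-\eta')\quad\text{a.e.}$$
Multiply by $1+\theta_k\ge0$, integrate, and use (3.5). This gives
$$-2\omega\|L_{\theta_k}\|\le L_{\theta_k}(w_k)\le\int_\Omega(1+\theta_k)\,\lambda\cdot(\gamma_k-\eta')\,dx .$$
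The integral converges to the integral over $E_0\cup E_1$ of the last expression in (3.12). By Lemma 1(c) and (3.12), $\limsup\|L_{\theta_k}\|\le2j\delta|\Omega|^{1/p'}$. Dividing by $\delta$, we obtain
$$|E_0\cup E_1|\le4j^3|\Omega|^{1/p'}\omega .$$
As $\delta\to0$, the left-hand side tends to $|E'|$. For small $\omega$ this contradicts (3.10). ∎

**Corollary 1.** *Under the assumptions of Theorem 1, let $\sum_ig_i(x,\cdot)$ be strictly convex for a.e. $x$. Then every generalized solution is a weak limit of efficient solutions.*

*Proof.* Let $\eta$ be minimal and $(u,\eta),(v,\eta)\in\mathcal G$. By (3.2), the function
$$\eta+g\big(\cdot,\tfrac12(u+v)\big)-\tfrac12\big(g(\cdot,u)+g(\cdot,v)\big)$$
belongs to $S$. It lies below $\eta$, so minimality and strict convexity force $u=v$.

Now let $u$ be a generalized solution with value $\eta$, and choose efficient solutions $u_k$ with $f(u_k)\xrightarrow{\tau}\eta$. They are bounded by (3.3). Every weak cluster point $v$ satisfies $(v,\eta)\in\mathcal G$, and hence equals $u$. ∎

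## 4. Scalarization with generic weights

Theorem 1 does not say that any weighted sum attains its infimum. Here a second obstruction appears.

**Definition 4.** A point $A\in\mathbb R^n$ is a *pinning point* of a convex function $G:\mathbb R^n\to\mathbb R$ if the affine hull of $\partial G(A)$ contains the origin.

For differentiable $G$, the pinning points are just the minimum points. If $A$ is not a pinning point, then there is $\zeta$ with $q\cdot\zeta=1$ for all $q\in\partial G(A)$. Equivalently,
$$G(A\pm\delta\zeta)=G(A)\pm\delta+o(\delta)\quad\text{as }\delta\downarrow0. \tag{4.1}$$
Conversely, (4.1) excludes pinning. By (F3), the set $\Omega_u$ in the next theorem is therefore measurable.

**Theorem 2.** *Assume (A). For every $\lambda$ in a residual subset of $K^\sharp$ there is $\eta_\lambda\in\operatorname{Inf}^{\Lambda,\tau}f$ such that each minimizing sequence $(u_k)$ of $f_\lambda$ has the following properties.*

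*(i) $f(u_k)\to\eta_\lambda$ in the norm of $L^1$.*

*(ii) If $u_k\rightharpoonup u$, then $\nabla u_k\to\nabla u$ in $L^p(\Omega_u;\mathbb R^n)$. Here $\Omega_u$ is the set of $x$ for which $\nabla u(x)$ is not a pinning point of $H(x,\lambda(x),\cdot)$.*

*Proof.* By (3.3), Lemma 3 applies with $Z=K^\sharp$ and $\Phi=\Sigma$. Let $\lambda$ be regular, and let $(u,\eta)\in\Sigma(\lambda)$. Then
$$\omega(\varepsilon):=\sup_{\|\mu\|\le\varepsilon}\operatorname{dist}\big((u,\eta),\Sigma(\lambda+\mu)\big)\to0\quad\text{as }\varepsilon\to0 .$$
These distances are attained, by compactness.

**Step 1.** Assertion (i) follows by Šmulian's argument (cf. [18]). For $\|\mu\|\le\varepsilon$ choose $(v,\gamma)\in\Sigma(\lambda+\mu)$ with $\|\gamma-\eta\|\le\omega(\varepsilon)$. Then
$$\langle f(u_k),\lambda+\mu\rangle\ge\langle\gamma,\lambda+\mu\rangle\ge\langle\eta,\lambda\rangle+\langle\eta,\mu\rangle-\varepsilon\omega(\varepsilon).$$
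Taking the supremum over $\mu$, we get
$$\varepsilon\|f(u_k)-\eta\|\le f_\lambda(u_k)-\langle\eta,\lambda\rangle+\varepsilon\omega(\varepsilon).$$
Since $f_\lambda(u_k)\to\langle\eta,\lambda\rangle$, it follows that $f(u_k)\to\eta$ in $L^1$. In particular, $\eta=\eta_\lambda$ is the same for all pairs in $\Sigma(\lambda)$.

**Step 2.** Now let $u_k\rightharpoonup u$. Then $(u,\eta_\lambda)\in\Sigma(\lambda)$, and we define $\omega$ for this pair. Take $q,h,z$ from Lemma 2, and introduce the nonnegative remainders
$$R(x,\xi)=H(x,\lambda,\nabla u+\xi)-H(x,\lambda,\nabla u)-q\cdot\xi,$$
$$R_0(x,s)=\lambda\cdot\big(g(x,u+s)-g(x,u)\big)-hs .$$
For $\theta\in C(\overline\Omega)$ with $|\theta|\le\varepsilon<1$, equation (3.5) gives
$$F_{(1+\theta)\lambda}(u+w)-F_{(1+\theta)\lambda}(u)=L_\theta(w)+\int_\Omega(1+\theta)\big(R(x,\nabla w)+R_0(x,w)\big)dx .$$
This expression has a minimizer $w$ with $\|w\|\le\omega_\varepsilon:=\omega(\varepsilon\|\lambda\|)$. Its minimum is therefore at least $-\omega_\varepsilon\|L_\theta\|$. Replacing $\theta$ by $-\theta$, we conclude that
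$$L_\theta(\varphi)\le\omega_\varepsilon\|L_\theta\|+2\int_\Omega\big(R(x,\nabla\varphi)+R_0(x,\varphi)\big)dx\qquad\forall\,\varphi\in W^{1,p}_0(\Omega). \tag{4.2}$$

**Step 3.** Let $(\nu_x)$ be generated by a subsequence of $\nabla u_k$. By Lemmas 2 and 4,
$$\int H(x,\lambda,\xi)\,d\nu_x(\xi)\le\lambda\cdot z=H(x,\lambda,\nabla u).$$
So $\nu_x$ is carried by the closed convex set $\nabla u(x)+\{R(x,\cdot)=0\}$. If $\nu_x$ is not a Dirac mass, its barycentre is not an extreme point of this set. In that case $R(x,\pm2d)=0$ for some $d\ne0$.

Suppose that this happens on a subset of $\Omega_u$ of positive measure. By (4.1) and (F3), there are a set $E$ with $|E|>0$, an integer $j$ and measurable fields $d,\zeta$ such that on $E$
$$1/j\le|d|\le1,\qquad R(x,\pm2d)=0,\qquad q\cdot d\ge0,$$
$$|\zeta|\le j,\qquad q\cdot\zeta=1,\qquad R(x,\pm\delta\zeta)=o(\delta).$$
For $0<\delta\le1/(2j^2)$ put $e=d+\delta\zeta$ and $t=\varepsilon\delta/(q\cdot e)$ on $E$, and extend both by zero. On $E$ we have $0<t\le\varepsilon$ and $|e|\ge1/(2j)$.

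By convexity, $R(x,\pm e)\le\frac12R(x,\pm2\delta\zeta)$. The integrable quotients $R(x,\pm2\delta\zeta)/\delta$ decrease to zero as $\delta\downarrow0$. Hence $\int_ER(x,\pm e)\,dx=o(\delta)$.

Insert into (4.2) the functions $\theta_k,\varphi_k$ of Lemma 1 with $T=\varepsilon$. The left-hand side tends to $\int_Et\,q\cdot e\,dx=\varepsilon\delta|E|$, and we obtain
$$\varepsilon\delta|E|\le2j\,\omega_\varepsilon\,\varepsilon\delta\,|E|^{1/p'}+o(\delta).$$
Letting $\delta\to0$ gives $|E|^{1/p}\le2j\omega_\varepsilon$, which is false for small $\varepsilon$.

Thus $\nu_x$ is a Dirac mass a.e. on $\Omega_u$, for every generating subsequence. So $\nabla u_k\to\nabla u$ in measure on $\Omega_u$. By (i) and (A), the functions $|\nabla u_k|^p$ are equi-integrable. This proves (ii). ∎

**Corollary 2.** *Assume (A) and one of the following conditions:*

*(a) $m=1$, and for a.e. $x$ we have $W(x,A)=W^{**}(x,A)$ at every pinning point $A$ of $W^{**}(x,\cdot)$;*

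*(b) for a.e. $x$ the mapping $W(x,\cdot)$ is differentiable and its proper wells are convex.*

*Then, for every $\lambda$ in a residual subset of $K^\sharp$, each minimizing sequence of $f_\lambda$ has a subsequence converging weakly to a minimizer of $f_\lambda$, and this minimizer is an efficient solution. If in (b) the proper wells are singletons, then the minimizer is unique and all minimizing sequences converge to it in norm.*

*Proof.* Let $\lambda$ be as in Theorem 2. Minimizing sequences are bounded, so we may assume that $u_k\rightharpoonup u$ and keep the notation of the preceding proof. We show that
$$\lambda\cdot W(x,\nabla u)=H(x,\lambda,\nabla u)\quad\text{a.e.} \tag{4.3}$$
On $\Omega_u$ we have $W(x,\nabla u)=z$, which gives (4.3). In case (a), (4.3) holds outside $\Omega_u$ by assumption.

In case (b), let $\bar q\in\partial_\xi H(x,\lambda,\nabla u)$. Then
$$\lambda\cdot W(x,\xi)\ge\lambda\cdot z+\bar q\cdot(\xi-\nabla u)\qquad\forall\,\xi .$$
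The two sides have the same $\nu_x$-integral, so they agree on the support of $\nu_x$. Hence $\bar q$ is the gradient of $\lambda\cdot W(x,\cdot)$ at every point of this support, and the subdifferential is a singleton. For $x\notin\Omega_u$ it must be $\{0\}$. Then $\{\xi:W(x,\xi)=z(x)\}$ is a proper well, and by Lemma 4 it contains $\nabla u(x)$. This proves (4.3).

It follows that $f_\lambda(u)=F_\lambda(u)=\inf f_\lambda$. Thus $(u,f(u))\in\Sigma(\lambda)$, and $u$ is efficient.

If the proper wells are singletons, then $\nu_x$ is a Dirac mass a.e. on $\Omega$. So every weakly convergent minimizing sequence converges in norm. For two minimizers $u_1,u_2$, the sequence (3.4) is minimizing. It converges weakly to their midpoint and stays at distance $\frac12\|u_1-u_2\|$ from it. Therefore $u_1=u_2$. ∎

## 5. Ill-posed problems and the necessity of the assumptions

For one density that does not depend on $x$, the two existence conditions are exact.

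**Theorem 3.** *Let $m=1$, and let $W:\mathbb R^n\to[0,\infty)$ be continuous, with $c|\xi|^p-C\le W(\xi)\le C(1+|\xi|^p)$. By data we mean a function $u_0\in X$ and an integrand $g$ as in (A).*

*(I) Efficient solutions exist for all data if and only if $\operatorname{Argmin}W$ is convex. In that case their values form a residual subset of the efficient infimum.*

*(II) The weights $\lambda$ for which $f_\lambda$ attains its infimum are dense in $K^\sharp$ for all data if and only if $W=W^{**}$ at every pinning point of $W^{**}$. In that case these weights form a residual set.*

*For differentiable $W$, the conditions in (I) and (II) are equivalent.*

*Proof.* Sufficiency follows from Theorem 1 and Corollary 2(a). For necessity we use the data
$$u_0(x)=A\cdot x,\qquad g(x,s)=|s-u_0(x)|^p .$$

(I) Suppose that $A\in\operatorname{conv}\operatorname{Argmin}W$ and $W(A)>\min W$. The constant function $\min W$ belongs to $S$ and lies below every element of $S$. So it is the only point of the efficient infimum. The equality $f(u)=\min W$ would require both $u=u_0$ and $W(A)=\min W$. Hence there is no efficient solution.

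(II) Suppose that $A$ is a pinning point and $W(A)>W^{**}(A)$. Take $q$ in the relative interior of $\partial W^{**}(A)$. The affine hull of this set contains all multiples of $q$. Consequently $q/\lambda(x)\in\partial W^{**}(A)$ for all $x$, provided that $\lambda$ is uniformly close to $1$. For such $\lambda$ and every $w\in W_0^{1,p}(\Omega)$,
$$F_\lambda(u_0+w)-F_\lambda(u_0)\ge\int_\Omega\big(q\cdot\nabla w+\lambda|w|^p\big)dx=\int_\Omega\lambda|w|^p\,dx .$$
By (3.1), only $u_0$ can minimize $f_\lambda$. But $f_\lambda(u_0)>F_\lambda(u_0)=\inf f_\lambda$. So no weight near $1$ gives a solvable problem.

Finally, all points of $\operatorname{conv}\operatorname{Argmin}W$ are pinning points, so the condition in (II) implies the one in (I). For differentiable $W$, the converse follows from Corollary 2(b) and the necessity just proved. ∎

Our examples are based on the polynomial
$$W_0(\xi)=\xi_2^4+(\xi_1^2-\xi_2)^2,\qquad\xi\in\mathbb R^2,\quad p=4 .$$
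Its only minimum point is the origin. We have $W_0^{**}(\xi)\ge\xi_2^4$, with equality whenever $\xi_1^2\le\xi_2$.

**Example 1** (Lipschitz weights are not enough). Let $\Omega=\{|x_1|+|x_2|<1\}$, $u_0=x_2$, $g=0$ and $W=W_0$. By Corollary 2, a generic continuous weight gives a unique minimizer. However, there is no minimizer whenever $\lambda-1$ is small in the Lipschitz norm.

To see this, put $r=1-|x_1|$ and $\varrho=\lambda^{-1/3}$, and define
$$\bar\varrho(x_1)=\frac12\int_{-1}^1\varrho(x_1,rs)\,ds,\qquad v(x)=x_2+\int_{-r}^{x_2}\Big(\frac{\varrho(x_1,s)}{\bar\varrho(x_1)}-1\Big)ds .$$
Then $v\in X_\partial$, and $\lambda(\partial_2v)^3$ does not depend on $x_2$. So $v$ is the unique minimizer of $\int\lambda(\partial_2u)^4$ over $X_\partial$.

The function $\varrho/\bar\varrho-1$ is small in the Lipschitz norm, so $\nabla v$ is uniformly close to $(0,1)$. Hence $(\partial_1v)^2<\partial_2v$, and $\inf f_\lambda=\int\lambda(\partial_2v)^4$. Only $v$ could attain this value, but $f_\lambda(v)$ is strictly larger.

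**Example 2** (the two conditions differ). Let $W(\xi)=W_0(\xi)+(\xi_2-1)^+$. Its only well is $\{0\}$, so a residual part of the efficient infimum is attained for all data. At $A=(0,1)$ we have
$$W(A)=2,\qquad W^{**}(A)=1,\qquad\partial W^{**}(A)\supset\{0\}\times[4,5].$$
Thus $A$ is a pinning point. For the data used in the proof of Theorem 3, no weighted sum with $\lambda$ uniformly close to $1$ has a minimizer.

**Example 3** (the unknown must be scalar). Let $\Omega=(0,1)$, and consider $u=(u_1,u_2)\in W^{1,4}(\Omega;\mathbb R^2)$ with $u(0)=(0,0)$ and $u(1)=(0,1)$. Put
$$f(u)=W_0(u_1',u_2')+u_1^4 .$$
The density $W_0$ is smooth and has a single minimum point, yet there is no efficient solution.

Indeed, given an admissible $u$, let $\psi=(u_2')^+/\int_0^1(u_2')^+dx$. Then $0\le\psi\le|u_2'|$ and $\int_0^1\psi\,dx=1$. Choose admissible $v$ with $v_2'=\psi$ and $v_1'=\pm\sqrt\psi$, with rapidly alternating signs. This shows that $\psi^4$ belongs to the closure of the image.

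Since $\psi^4\le f(u)$, efficiency of $u$ would force equality. That means $u_1=0$ and $u_2'=(u_1')^2=0$, contrary to the boundary conditions.

**Remark 2.** The convexity of $g$ in $u$ is used in both main proofs, and we do not know whether it can be dropped. Necessity has been proved only for one density independent of $x$. In the remaining cases our conditions are sufficient, and finding the exact ones is open.
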